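# Sharp Lower Bounds for Two-Layer Generalization in Ranking under Adaptive Judging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the two-layer generalization bound of Chen, Liu and Ma for pairwise ranking can be improved. When the number of judged documents is set in advance, the document-layer term of that bound can be deleted. We study adaptive judging instead. An assessor judges at least $m$ documents per query and then stops by an unknown rule, which may depend on the query and on the judgments so far. The learner receives the judged documents without their order. We prove that a document-layer error is then unavoidable, however many queries are used.

For every bounded pairwise loss and every class whose Rademacher averages vanish, the minimax error of estimating the risk from unlimited queries is $(\sigma\kappa+o(1))/\sqrt m$. Here $\sigma$ is a variance parameter of the loss, and $\kappa=0.5607\ldots$ is the value of a Brownian Chow–Robbins stopping problem. The ordinary empirical risk attains this constant.

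For the 0-1 loss with binary labels, pairwise VC dimension $V$, $n\ge V$ queries and between $m$ and $2m$ judgments per query, the minimax excess risk has order $\sqrt{V/n}+1/\sqrt m$. If one function in the class is best on every query, the order becomes $V/n+1/m$, up to a logarithm in the first term.

## 1 Introduction

Training data for learning to rank are collected in two stages. Queries are sampled first, and then documents are sampled and judged for each query. We call the number of documents judged for a query its *depth*.

Chen, Liu and Ma [1] formalized this process as two-layer sampling and proved a generalization bound for pairwise losses. For $n$ queries of depth $m$ and a class of VC dimension $V$, their bound has order $\sqrt{V/n}+\sqrt{V/m}$. They concluded that $n$ and $m$ must both grow, and that a budget of $C$ judgments should be spread over about $\sqrt C$ queries.

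That analysis leaves two questions. (1) It gives only an upper bound, so it does not show that the document layer is a real obstacle. With preassigned depths it is not, since the empirical risk is unbiased already at depth two. (2) Depths need not be preassigned. Test collections can be built by deciding from the judgments so far whether a query deserves more [4, 5], and released data often omit the order of judging.

We therefore extend the model of [1] by letting the depth be a stopping time. Stopping biases the empirical risk, but this alone gives no lower bound, because a learner with unlimited queries might detect the bias and correct it. To rule that out, we construct data-generating processes that have different risks and *exactly* the same law of the observed data.

Our findings, all in the worst case over unknown, query-dependent stopping rules, are as follows.

(i) For bounded losses, the document-layer term can be reduced to $(\sigma\kappa+o(1))/\sqrt m$, which does not involve $V$. No estimator improves the constant.

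(ii) For the binary 0-1 loss and depths in $[m,2m]$, every learner needs both $n$ and $m$ to grow. The best excess risk from $C$ judgments has order $(V/C)^{1/4}$, so the rate $C^{-1/4}$ implied by [1] is optimal in this model.

(iii) In the same setting, suppose that all queries agree on a best function. Weighting each query by its depth then lowers the document-layer error to order $1/m$, and no learner does better.

## 2 Related Work

### 2.1 Two-Layer Bounds for Pairwise Ranking

A judged document is a pair $z=(x,y)$ of a feature vector and a label. Each ranking function $f\in\mathcal F$ has a symmetric pairwise loss $l_f(z,z')\in[0,1]$. The pairwise 0-1 loss, for example, is $1\{(y-y')(f(x)-f(x'))<0\}$. Suppose query $q_i$ has judged documents $S_i=\{z^i_1,\dots,z^i_{m_i}\}$. Write

$$L_q(f)=\mathbf E[l_f(z,z')\mid q],\qquad R(f)=\mathbf E\,L_q(f),$$

$$\hat R_i(f)=\binom{m_i}{2}^{-1}\sum_{j<k}l_f(z^i_j,z^i_k),\qquad \hat R(f)=\frac1n\sum_{i=1}^n\hat R_i(f).$$

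Let $D(n)$ be an upper bound on $\mathbf E\sup_f|\frac2n\sum_i\epsilon_i l_f(z_i,z_i')|$ that holds for every law of i.i.d. pairs $(z_i,z'_i)$, where the $\epsilon_i$ are Rademacher signs. For the 0-1 loss, $D(n)=O(\sqrt{V/n})$ [3]. The main theorem of [1] states that, for preassigned $m_i$ and up to confidence terms,

$$R(f)\le \hat R(f)+D(n)+\frac1n\sum_{i=1}^nD(\lfloor m_i/2\rfloor).\tag{1}$$

Earlier analyses treated either documents [3] or whole queries [2] as the independent units.

### 2.2 Estimation after Optional Stopping

The bias of a stopped sample mean is a classical subject [6, 7, 8]. For a known rule that depends only on the observations, it can be removed by conditioning [9]. Kirichenko and Grünwald [10] prove minimax lower bounds for a single sequence observed at a stopping time. Those bounds concern random error, which averaging over queries reduces. Williamson, Datta and Satten [11] allow the size of a cluster to depend on the cluster, and show that equal weights across clusters remove the resulting bias.

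We allow the depth to depend on both the query and the observations. We know of no earlier result that determines the error remaining for all estimators in this model as $n\to\infty$. Our use of polynomials is in the spirit of moment-matching lower bounds such as [21].

### 2.3 The Chow–Robbins Problem

Chow and Robbins [12] asked when to stop a random walk so as to maximize its expected average. For a standard Brownian motion $B$ and $1<c\le\infty$, define

$$\kappa(c)=\sup\{\mathbf E[B_T/T]:\ T\text{ a finite stopping time},\ 1\le T\le c\}.$$

For finite $c$, stopping at time 1 if $B_1>0$ and at time $c$ otherwise gives $\kappa(c)\ge(1-1/c)/\sqrt{2\pi}>0$.

Shepp [13] and Walker [14] solved the case $c=\infty$; see also [15]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\alpha=0.83992\ldots$ solve $(1-\alpha^2)\Phi(\alpha)=\alpha\varphi(\alpha)$. The value given $B_1=x$ is $(1-\alpha^2)\Phi(x)/\varphi(x)$ for $x\le\alpha$, and $x$ otherwise. Integrating against $\varphi$ gives

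$$\kappa(\infty)=(1-\alpha^2)\big(\alpha\Phi(\alpha)+\varphi(\alpha)\big)+\varphi(\alpha)=2\varphi(\alpha)=0.5607\ldots$$

## 3 Two-Layer Analysis with Adaptive Judging

### 3.1 Adaptive Two-Layer Sampling

A query $q$ is drawn, followed by a stream $z_1,z_2,\dots$ that is i.i.d. from $P(\cdot\mid q)$. After each document, the assessor decides whether to stop, using $q$, the documents and labels seen so far, and independent randomness. The number $\tau$ of judged documents is the depth.

This is repeated independently $n$ times with the same rule, giving depths $m_i$ and *multisets* $S_i$. The learner sees $S_1,\dots,S_n$ and nothing else.

A *scenario* consists of a two-layer distribution and a stopping rule. For $m\ge2$, let $\mathcal S(m,c)$ be the set of scenarios in which $\tau$ is finite and $m\le\tau\le cm$. Mixtures of scenarios are scenarios, because the mixture component can be recorded in $q$. We assume the usual measurability of suprema.

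### 3.2 Limits of Two-Layer Generalization

**Definition 1.** Two scenarios are *twins* if $S_1$ has the same law in both.

Twins cannot be distinguished from any number of queries.

**Definition 2.** For a symmetric kernel $h$ with $|h|\le1$, let
$$\sigma(h)^2=\sup_\mu \operatorname{Var}\big(2\,\mathbf E[h(z,z')\mid z]\big),$$
where $z,z'$ are independent with law $\mu$.

Finitely supported $\mu$ give the same supremum, by the law of large numbers for empirical measures.

In the *binary setting*, labels lie in $\{0,1\}$ and the loss is the 0-1 loss. Ties between distinct feature vectors are broken by a fixed rule, since otherwise a constant score would have zero loss. The dimension $V\ge1$ is the largest number of pairs of feature vectors that $\mathcal F$ orients in all $2^V$ ways.

**Definition 3.** In the binary setting, let
$$\mathcal M(n,m)=\inf_{\hat f}\ \sup_{\mathcal S(m,2)}\Big(\mathbf E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big).$$
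The infimum covers all learners, including randomized learners and those with output outside $\mathcal F$. A scenario is *coherent* if some $f^*\in\mathcal F$ minimizes $L_q$ over $\mathcal F$ for almost every $q$. Define $\mathcal M_{\rm coh}(n,m)$ in the same way, using only coherent scenarios.

## 4 Main Theoretical Results

Throughout, $K$ denotes a positive absolute constant that may change from line to line.

**Theorem 1.** *Let the loss take values in $[0,1]$, put $\sigma=\sup_{f\in\mathcal F}\sigma(l_f)$, and fix $1<c\le\infty$.*

*(a) In every scenario of $\mathcal S(m,c)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\hat R(f)-R(f)|\le D(n)+\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{\sigma\kappa(c)+o(1)}{\sqrt m}.$$
*The bound also holds in expectation, without the middle term.*

*(b) For every $n$ and every estimator $\tilde R$, some scenario of $\mathcal S(m,c)$ has*
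$$\mathbf E\sup_{f\in\mathcal F}|\tilde R(f)-R(f)|\ge\frac{\sigma\kappa(c)-o(1)}{\sqrt m}.$$

*The $o(1)$ terms vanish as $m\to\infty$, uniformly in $n$, $\delta$, the scenario and the estimator.*

**Theorem 2.** *In the binary setting, for all $n\ge V$ and $m\ge2$,*
$$\frac1K\Big(\sqrt{\frac Vn}+\frac1{\sqrt m}\Big)\le\mathcal M(n,m)\le K\Big(\sqrt{\frac Vn}+\frac1{\sqrt m}\Big).$$
*The upper bound is attained by minimizing $\hat R$.*

**Theorem 3.** *In the binary setting, for all $n\ge V$ and $m\ge2$,*
$$\frac1K\Big(\frac Vn+\frac1m\Big)\le\mathcal M_{\rm coh}(n,m)\le K\Big(\frac Vn\log\frac{en}V+\frac1m\Big).$$
*The upper bound is attained by minimizing $\sum_i m_i\hat R_i$.*

**Remark.** In the binary setting $\sigma=1/2$. To see this, put $d(z)=\mathbf E[l_f(z,z')\mid z]$. If $l_f(z,z')=1$, the two labels differ, so $d(z)+d(z')\le1$. Hence
$$\mathbf Ed^2=\tfrac12\mathbf E\big[l_f(z,z')(d(z)+d(z'))\big]\le\tfrac12\mathbf Ed,$$
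and so $\operatorname{Var}d\le1/16$. Equality holds for two misordered atoms whose masses have product $1/8$. With no upper limit on depth, the optimal document-layer term is therefore $(\varphi(\alpha)+o(1))/\sqrt m$, where $\varphi(\alpha)=0.2803\ldots$

### 4.1 Proof of Theorem 1

Fix a query and a kernel $h$ with $|h|\le1$. Let $U_t$ be the average of $h$ over all pairs among $z_1,\dots,z_t$. Hoeffding's decomposition [23] gives

$$U_t=L+\bar X_t+W_t.\tag{2}$$

Here $L=\mathbf Eh$, and $\bar X_t$ is the average of the first $t$ variables $X(z_j)=2(\mathbf E[h(z_j,z')\mid z_j]-L)$. These are centered and bounded by 4, with variance $v\le\sigma(h)^2\le4$. The remainder satisfies $\mathbf EW_t^2\le\binom t2^{-1}$. Both $\bar X_t$ and $W_t$ are reverse martingales, so Doob's inequality gives

$$\mathbf E\sup_{t\ge m}\bar X_t^2\le\frac{4v}m,\qquad \mathbf E\sup_{t\ge m}W_t^2\le\frac{16}{m^2}.\tag{3}$$

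#### 4.1.1 The Upper Bound

**Lemma 1.** *Uniformly over queries, kernels and rules with $m\le\tau\le cm$,*
$$|\mathbf E\bar X_\tau|\le(\sqrt v\,\kappa(c)+o(1))/\sqrt m.$$

*Proof.* Fix a small $\eta>0$. Take a grid $1=r_0<\dots<r_J=\min(c,\eta^{-2})$ with $r_{j+1}\le(1+\eta)r_j$, and put $t_j=\lfloor r_jm\rfloor$.

By (3), replacing $\tau$ by $\tau'=\min(\tau,t_J)$ changes $\mathbf E\bar X_\tau$ by $O(\eta/\sqrt m)$. Next round $\tau'$ up to the nearest grid time $\tau''$. Since $\tau''$ is known at time $\tau'$, we have $\mathbf E\bar X_{\tau''}=\mathbf E[(\tau'/\tau'')\bar X_{\tau'}]$. Also $0\le1-\tau'/\tau''\le\eta$, so the rounding costs another $O(\eta/\sqrt m)$.

The largest payoff of a grid rule is given by backward induction:
$$\Psi_J(x)=x/t_J,\qquad \Psi_j(x)=\max\{x/t_j,\ \mathbf E\Psi_{j+1}(x+\Sigma_{j+1})\},$$
where $\Sigma_{j+1}$ is the sum of the increments in $(t_j,t_{j+1}]$. Every $\Psi_j$ is $1/m$-Lipschitz.

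By the $L^1$ Berry–Esseen theorem [16], a sum of i.i.d. copies of $X$ is within Wasserstein-1 distance $\mathbf E|X|^3/v\le4$ of the centered Gaussian with the same variance. Replacing all $J+1$ blocks by Gaussians therefore changes the value by $O(J/m)$. The Gaussian value is at most $\sqrt{v/m}\,\kappa(c)$.

Apply the same argument to $-X$, let $m\to\infty$, and then let $\eta\to0$. ∎

By (2), (3) and Lemma 1,
$$\sup_f|\mathbf E\hat R(f)-R(f)|\le(\sigma\kappa(c)+o(1))/\sqrt m.$$
The $S_i$ are i.i.d., and $\hat R_i(f)$ is the mean loss of a uniformly chosen pair from $S_i$. Symmetrization and Jensen's inequality thus give $\mathbf E\sup_f|\hat R-\mathbf E\hat R|\le D(n)$. McDiarmid's inequality completes the proof of part (a).

#### 4.1.2 Approximate Twins

Part (b) will follow from the next theorem. Write $R_h=\mathbf E\,h(z,z')$ for the two-layer risk of a kernel $h$.

**Theorem 4.** *For every symmetric kernel $h$ with $|h|\le1$, there are twins in $\mathcal S(m,c)$ whose values of $R_h$ differ by at least $(2\sigma(h)\kappa(c)-o(1))/\sqrt m$.*

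We first construct two scenarios whose observed laws are close and differ by polynomials of low degree. Assume $\sigma(h)>0$ and fix $\eta>0$.

Choose a finite set of documents and a strictly positive probability vector $\theta^0$ on it such that $\sqrt{v(\theta^0)}\,\kappa(c)\ge\sigma(h)\kappa(c)-\eta$. A query will be a probability vector $\theta$ on this set. Let $N_t$ be the vector of counts of the first $t$ documents of its stream. The learner observes $N_\tau$.

**A nearly optimal Brownian rule.** The truncation and rounding in Lemma 1 also apply to Brownian motion. Hence $\kappa(c)$ is approached by rules on finite grids $1=r_0<\dots<r_J\le c$. Put $Z_j=\sqrt v\,B_{r_j}/r_j$. By backward induction, an optimal grid rule stops when $Z_j$ lies in a Borel set depending on $j$.

The indicators of these sets can be approximated in probability by continuous functions with values in $[0,1]$. On $|z|\le\pi/(2\omega)$, such a function is a continuous function of $\sin\omega z$, and Bernstein polynomials approximate it uniformly while keeping their values in $[0,1]$.

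We can therefore choose a grid, a small $\omega>0$, and polynomials $Q_j:[-1,1]\to[0,1]$ with $Q_J\equiv1$, as follows. If $\beta(v)$ is the expected payoff of stopping at $r_j$ with probability $Q_j(\sin\omega Z_j)$, then
$$\beta(v(\theta^0))\ge\sigma(h)\kappa(c)-2\eta.$$
The function $\theta\mapsto\beta(v(\theta))$ is continuous. Let $\pi$ be the Dirichlet law with parameter $\lambda\theta^0$, and fix $\lambda$ so large that
$$\bar\beta:=\mathbf E_\pi\beta(v(\theta))\ge\sigma(h)\kappa(c)-3\eta.$$
None of these choices depends on $m$.

**Two polynomial rules.** Let $k=4\omega\sqrt m+O(1)$ be an odd integer, and define
$$\psi(x)=\sin\big(k\arcsin(x/4)\big),\qquad |x|\le4.$$
This is a polynomial of degree $k$, and $\psi(z/\sqrt m)\to\sin\omega z$ locally uniformly.

In scenario $\pm$, draw $\theta\sim\pi$ and stop at $t_j=\lfloor r_jm\rfloor$ with probability $Q_j(\psi(\pm\bar X_{t_j}))$. The central limit theorem, (2) and (3) give

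$$\sqrt m\;\mathbf E^\pm[U_\tau-L]\longrightarrow\pm\bar\beta.\tag{4}$$

The second-moment bound (3) justifies passing to expectations, first given $\theta$ and then over $\theta$.

Define $a_j^\pm(N)=\mathbf P^\pm(\tau=t_j\mid N_{t_j}=N)$, where $N_{t_j}$ counts documents of the stream whether or not they are judged.

**Lemma 2.** *Each $a_j^\pm$ is a polynomial of degree $O(\sqrt m)$, and $\mathbf E\big(a_j^+(N_{t_j})-a_j^-(N_{t_j})\big)^2\to0$.*

*Proof.* The variable $\bar X_t$ is a polynomial of degree at most 3 in $(\theta,N_t)$. Given $\theta$ and the stream, the probability of $\tau=t_j$ is therefore a polynomial of degree $O(\sqrt m)$ in $(\theta,N_{t_0},\dots,N_{t_j})$.

Given $N_{t_j}=N$, the vector $\theta$ is Dirichlet with parameter $\lambda\theta^0+N$. It is independent of the order of the documents, which is uniform. Dirichlet moments and hypergeometric moments of order $i$ are polynomials of degree at most $i$ in the conditioning counts. Conditioning successively on $N_{t_1},\dots,N_{t_j}$ proves the first claim.

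For the second claim, suppose that $N/t_j$ converges to an interior point of the simplex. Given $N_{t_j}=N$, the vectors
$$\sqrt m\,(N/t_j-\theta)\qquad\text{and}\qquad\big(\sqrt m\,(N_{t_i}/t_i-N/t_j)\big)_{i<j}$$
are independent. Both are asymptotically centered Gaussian, by the central limit theorems for Dirichlet laws and for sampling without replacement.

Now $\bar X_{t_i}$ is the inner product of $N_{t_i}/t_i-\theta$ with the vector of values of $X$, and that vector is continuous in $\theta$. So the conditional law of $\sqrt m(\bar X_{t_0},\dots,\bar X_{t_j})$ has a centered Gaussian limit. This limit is invariant under the sign change that exchanges the two rules. Hence $a_j^+(N)-a_j^-(N)\to0$.

Finally, $N_{t_j}/t_j\to\theta$ almost surely, and $\theta$ is almost surely interior. Bounded convergence finishes the proof. ∎

#### 4.1.3 Making the Twins Exact

We cancel the remaining discrepancy by adding a few queries of preassigned depth. The eigenvalues used in the next lemma are known from the analysis of Gibbs samplers [17, 18].

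**Lemma 3.** *Let $\theta\sim\pi$, and let $a$ be a polynomial of degree at most $k'\le t/2$. There is a polynomial $g$ with $\mathbf E[g(\theta)\mid N_t]=a(N_t)$ and*
$$\mathbf Eg(\theta)^2\le e^{2k'(\lambda+2k')/t}\,\mathbf Ea(N_t)^2.$$

*Proof.* Put $Tg=\mathbf E[g(\theta)\mid N_t]$. Its adjoint is $T^*a=\mathbf E[a(N_t)\mid\theta]$. Use all but one coordinate as free variables, and let $\nu$ be a multi-index of order $i$.

The operator $T^*$ sends the falling-factorial monomial of index $\nu$ to $t(t-1)\cdots(t-i+1)\,\theta^\nu$. The operator $T$ sends $\theta^\nu$ to $N^\nu/\prod_{j<i}(t+\lambda+j)$ plus terms of lower degree. Thus $TT^*$ is self-adjoint and triangular on the polynomials of degree at most $k'$, with eigenvalues among
$$\gamma_i=\prod_{j<i}\frac{t-j}{t+\lambda+j}\ge e^{-2k'(\lambda+2k')/t},\qquad i\le k'.$$
Take $g=T^*(TT^*)^{-1}a$. Then $Tg=a$ and $\|g\|^2=\langle a,(TT^*)^{-1}a\rangle$, which gives the bound. ∎

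*Proof of Theorem 4.* Apply Lemma 3 to $a_j^+-a_j^-$ with $t=t_j$. Since $k'=O(\sqrt m)$, the exponential factor stays bounded. By Lemma 2, the resulting polynomials $g_j$ tend to zero in $L^2(\pi)$.

For each $j$, add to scenario $+$ a population of queries with measure $\max(-g_j,0)\,d\pi$. Add to scenario $-$ a population with measure $\max(g_j,0)\,d\pi$. Judge both populations to depth exactly $t_j$.

The masses that the two scenarios give to an observed count vector $N$ of size $t_j$ now differ by
$$\mathbf P(N_{t_j}=N)\big(a_j^+(N)-a_j^-(N)-\mathbf E[g_j\mid N_{t_j}=N]\big)=0.$$
In particular, their total masses agree, and equal $1+\varepsilon$ with $\varepsilon\to0$. After normalization the two scenarios are twins.

Twins have the same value of $\mathbf EU_\tau$, and the added queries contribute no bias. By (4),
$$R_h^--R_h^+=\frac{2\bar\beta+o(1)}{(1+\varepsilon)\sqrt m}.$$
Since $\eta$ was arbitrary, the theorem follows. ∎

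An estimator has the same law under both twins, so in one of them its expected error is at least half the difference in risk. Applying Theorem 4 to $h=l_f$, with $\sigma(l_f)$ arbitrarily close to $\sigma$, proves Theorem 1(b). ∎

### 4.2 Proof of Theorem 2

By (2) and (3), the bias of $\hat R$ is at most $K/\sqrt m$ for every $m\ge2$. The upper bound follows as in Section 4.1.1.

**The document layer.** Choose $x_0,x_1$ and $f_+,f_-\in\mathcal F$ such that $f_+$ puts $x_1$ first and $f_-$ puts $x_0$ first. On the four documents $(x_s,y)$,

$$h:=l_{f_-}-l_{f_+}=(s-s')(y-y').\tag{5}$$

The uniform distribution shows that $\sigma(h)\ge1/2$. Let $\mathsf A$ and $\mathsf B$ be the twins given by Theorem 4 on these documents. Let a bar denote flipping every label, which changes the sign of $R_h$.

The mixtures $\frac12\mathsf A+\frac12\bar{\mathsf B}$ and $\frac12\mathsf B+\frac12\bar{\mathsf A}$ are twins. Their values of $R_h$ are opposite, with absolute value at least $(\kappa(2)/2-o(1))/\sqrt m$. In one of them, any learner misorders $x_0$ and $x_1$ with probability at least $1/2$.

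This gives $\mathcal M\ge1/(K\sqrt m)$ for large $m$. For bounded $m$, use the bound $1/(Km)$ proved in Section 4.3.2.

**The query layer.** This is the standard classification argument. Take $V$ shattered pairs and an unknown orientation of each. A query chooses one pair uniformly. It declares one member relevant and the other irrelevant, agreeing with the unknown orientation with probability $(1+\gamma)/2$. Its documents are uniform on these two, and its depth is $m$.

Take $\gamma=\frac14\sqrt{V/n}$. Changing one orientation changes the law of the data by at most $3n\gamma^2/V=3/16$ in Kullback–Leibler divergence. Each misoriented pair adds $\gamma/(2V)$ to the risk. Assouad's lemma [22] gives $\mathcal M\ge\gamma/8$. ∎

### 4.3 Proof of Theorem 3

#### 4.3.1 The Upper Bound

Put $\Lambda(f)=R(f)-R(f^*)$ and
$$\psi_i(f)=\frac{m_i}{2m}\big(\hat R_i(f^*)-\hat R_i(f)\big)\in[-1,1].$$
Apply (2) to $h=l_f-l_{f^*}$. Coherence gives $0\le L\le1$ for almost every query, and Wald's identity gives $\mathbf E[\tau\bar X_\tau]=0$. Together with (3), these imply

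$$\mathbf E\psi_i\le-\frac\Lambda2+\frac4m,\qquad \mathbf E\psi_i^2\le3\Lambda+\frac{72}m.\tag{6}$$

We use offset symmetrization [20]. Let $a=1/24$ and $\chi_i=\psi_i+a\psi_i^2$. Define
$$Z=\sup_f\sum_i\big(\psi_i-\mathbf E\psi_i-2a\mathbf E\psi_i^2\big)=\sup_f\sum_i\big(\chi_i-\mathbf E\chi_i-a\psi_i^2-a\mathbf E\psi_i^2\big).$$
A ghost sample gives $\mathbf EZ\le2\,\mathbf E\sup_f\sum_i(\epsilon_i\chi_i-a\psi_i^2)$.

For fixed data and fixed $f$, we have $\mathbf E_\epsilon\exp\big(a\sum_i(\epsilon_i\chi_i-a\psi_i^2)\big)\le1$, because $(1+a)^2\le2$. The expected maximum over $\Pi$ functions is therefore at most $a^{-1}\log\Pi$.

By Haussler's theorem [19], the loss class has an $L^1$ cover of radius $V/n$ and size at most $e(V+1)(2en/V)^V$ under any probability measure. Use the measure that picks a uniform $i$ and then a uniform pair from $S_i$. Passing to this cover changes the sum by at most $KV$. Hence $\mathbf EZ\le KV\log(en/V)$.

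The weighted minimizer $\hat f$ satisfies $\sum_i\psi_i(\hat f)\ge0$. So (6) gives $Z\ge n(\Lambda(\hat f)/4-10/m)$, and the upper bound follows.

#### 4.3.2 The Lower Bound

For the term $V/n$, use the queries of Section 4.2 with $\gamma=1$. Give each pair probability $1/(2n)$, and put the remaining probability on a query with a single fixed document. These scenarios are coherent. Each pair is unseen with probability at least $1/2$, so a uniformly random orientation gives expected excess risk at least $V/(16n)$.

For the term $1/m$, we need twins in which no query favors the inferior function. The added populations of Section 4.1.3 do not respect this constraint, so we use a different construction.

**Notation.** We work with the four documents $e=(s,y)$ of (5). For $\theta=(w,p)\in(0,1)^2$, let $\mu_\theta$ make $s$ and $y$ independent Bernoulli variables with means $w$ and $p$. Encode signed measures on count vectors as polynomials in variables $\xi_e$, and write $[\,\cdot\,]_N$ for the coefficient of $\xi^N$. Put

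$$G=G_\theta=\sum_e\mu_\theta(e)\xi_e,\qquad H=\partial_w\partial_pG=\xi_{11}+\xi_{00}-\xi_{10}-\xi_{01}.$$

Then $G^t$ is the law of the counts of $t$ documents, and multiplying by $G^m$ corresponds to judging $m$ more. Under the document law $G+uH$, the kernel (5) has mean $2u$. The construction rests on the identity

$$mHG^m=G\,\partial_w\partial_p(G^m)-(m-1)(\partial_pG)\,\partial_w(G^m),\tag{7}$$

which follows by expanding the derivatives.

**A perturbation that is invisible at depth $2m$.** Let $\bar u=1/(32m)$. Fix smooth probability densities $\rho$ supported in $[\frac14,\frac34]^2$ and $\chi$ supported in $[-\frac1{32},\frac1{32}]^2$. Define

$$A=\int\rho(\theta')\int_{-\bar u}^{\bar u}m\,(G_{\theta'}+uH)^{m-1}\,du\,d\theta'.$$

Integrating in $u$ shows that

$$HA=\int\rho(\theta')\big((G_{\theta'}+\bar uH)^m-(G_{\theta'}-\bar uH)^m\big)\,d\theta'.\tag{8}$$

For a count vector $N$, let $\hat\theta(N)$ be $(N_{10}+N_{11},\,N_{01}+N_{11})/m$, with each coordinate clipped to $[\frac18,\frac78]$. Set

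$$b_N(\theta)=m\,\chi\big(\sqrt m(\theta-\hat\theta(N))\big),\qquad Y=\sum_{|N|=m-1}[A]_N\,b_N(\theta)\,\xi^N,$$

$$\Delta=HY-\frac1m\,\partial_w\partial_p(GY)-\frac{m-1}m\,\partial_w(Y\,\partial_pG).$$

As a function of $\theta$, $Y$ has compact support in $(0,1)^2$ and integrates to $A$. Integration by parts and (7) give

$$\int\Delta\,d\theta=HA,\qquad\int\Delta\,G^m\,d\theta=0.\tag{9}$$

**Lemma 4.** *There is an absolute constant $K_0$ such that $|[\Delta]_N|\le K_0[G^m]_N$ for all $\theta$ and all $N$ of size $m$.*

*Proof.* Write $\hat\theta=\hat\theta(N)$, and let $N-e$ denote $N$ with one copy of $e$ removed. Coefficients at vectors with a negative entry are zero.

The coefficient $[\Delta]_N$ vanishes unless $\theta$ lies in the support of some $b_{N-e}$. We may thus assume that $\theta\in[\frac1{16},\frac{15}{16}]^2$ and $|\theta-\hat\theta|\le K/\sqrt m$. For bounded $m$ the claim is then immediate, so assume that $m$ is large.

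We first show that, for $\theta'\in[\frac14,\frac34]^2$,

$$[G_{\theta'}^m]_N\le Ke^{-2m|\theta'-\hat\theta|^2}[G^m]_N.\tag{10}$$

The ratio of the two coefficients factors over the two coordinates. Let $w_0=(N_{10}+N_{11})/m$. The logarithm of the first factor is $m\big(\mathrm{kl}(w_0,w)-\mathrm{kl}(w_0,w')\big)$, where $\mathrm{kl}$ is the Bernoulli divergence.

If $w_0\in[\frac18,\frac78]$, use $\mathrm{kl}(w_0,w)\le K/m$ and Pinsker's inequality. If $w_0<\frac18$, then $w<w'$, so the expression increases with $w_0$ and is bounded by its value at $w_0=\frac18$. The case $w_0>\frac78$ and the second coordinate are treated in the same way. This proves (10).

For $|u|\le\bar u$, the coefficients of $G_{\theta'}+uH$ lie within a factor $1\pm\frac1{2m}$ of those of $G_{\theta'}$. Hence both $[(G_{\theta'}+uH)^m]_N$ and $[(G_{\theta'}+uH)^{m-1}]_{N-e}$ are at most $K[G_{\theta'}^m]_N$. Integrating (10) gives

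$$0\le[A]_{N-e}\le Km^{-1}[G^m]_N.\tag{11}$$

Next, $\partial_pG=\partial_{p'}G_{\theta'}+(w-w')H$. Substituting this and integrating by parts in $p'$,

$$A\,\partial_pG=\iint\Big(-(\partial_{p'}\rho)\,(G_{\theta'}+uH)^m+\rho\,(w-w')\,mH(G_{\theta'}+uH)^{m-1}\Big)du\,d\theta'.$$

By (10), the first term contributes at most $Km^{-2}[G^m]_N$ to the coefficient at $N$. For the second term, use $|w-w'|\le K/\sqrt m+|\theta'-\hat\theta|$. Altogether,

$$\big|[A\,\partial_pG]_N\big|\le Km^{-3/2}[G^m]_N.\tag{12}$$

Derivatives of $b_N$ of order $i\le2$ are $O(m^{1+i/2})$. So (11) bounds the coefficients at $N$ of both $HY$ and $m^{-1}\partial_w\partial_p(GY)$ by $K[G^m]_N$.

It remains to treat $\partial_w(Y\partial_pG)=HY+(\partial_wY)(\partial_pG)$. The last product has coefficient

$$(\partial_wb_N)\,[A\,\partial_pG]_N+\sum_e\partial_p\mu_\theta(e)\,[A]_{N-e}\,(\partial_wb_{N-e}-\partial_wb_N).$$

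Here $\partial_wb_N=O(m^{3/2})$. The differences in the sum are $O(m)$, because $\hat\theta$ moves by $O(1/m)$ when one document is removed. Now apply (12) and (11). ∎

**The twins.** Scenario $\pm$ mixes two kinds of queries in the proportion $K_0:1$.

- A *neutral* query has $\theta$ uniform on $(0,1)^2$ and document law $G$. After $m$ documents with counts $N$, the assessor continues to depth $2m$ with probability
$$\frac12\pm\frac{[\Delta]_N}{2K_0[G^m]_N},$$
and otherwise stops. By Lemma 4 this is a valid probability.
- An *informative* query has $\theta\sim\rho$, document law $G\pm\bar uH$, and depth $m$.

Multiply the difference of the two observed laws by $K_0+1$. By (8), it equals $-\int\Delta\,d\theta+HA$ at depth $m$. At depth $2m$ it equals $\int\Delta G^m\,d\theta$. Both vanish by (9), so the scenarios are twins.

All rankings have equal risk on a neutral query, and $f_\pm$ is optimal on every informative query of scenario $\pm$. Both scenarios are therefore coherent. Moreover $R_h=\pm2\bar u/(K_0+1)$. Any learner misorders $x_0$ and $x_1$ with probability at least $1/2$ in one of them, so
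$$\mathcal M_{\rm coh}(n,m)\ge\frac1{32(K_0+1)\,m}.\qquad∎$$

### 4.4 Discussions

(1) **When the document layer matters.** If the depth is independent of the documents given the query, then $\hat R$ is unbiased. The argument of Section 4.1.1 then gives (1) without its last term, as the query-level viewpoint [2] already suggests. The same holds under adaptive judging if the data set marks the first two documents judged for each query and only those are used. Our lower bounds thus measure the cost of discarding the order of judging.

(2) **The labeling budget.** In the binary setting, suppose that $2nm\le C$, with $C\ge4V$. By Theorem 2, the best choice is $n\asymp\sqrt{VC}$ and $m\asymp\sqrt{C/V}$, with excess risk of order $(V/C)^{1/4}$. This agrees with the square-root rule of [1] in its dependence on $C$. The dependence on capacity is reversed: a richer class calls for more queries, because the document-layer error does not grow with $V$. For coherent scenarios, the same allocation gives the optimal order $\sqrt{V/C}$, up to a logarithm.

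(3) **How to weight queries.** Equal weights are rate-optimal in general, but not for coherent scenarios. Give every query the document law $G_{(1/2,1/2)}+uH$ with $u=\varepsilon/\sqrt m$. For the kernel (5), stop at depth $m$ if $\bar X_m<0$, and at depth $2m$ otherwise. Then
$$\mathbf E\bar X_\tau=-\tfrac14\mathbf E|\bar X_m|\le-1/(K\sqrt m).$$
For small $\varepsilon$ and large $m$, (2) and (3) give $\mathbf EU_\tau<0$, although $R_h=2u>0$. As $n\to\infty$, minimizing $\hat R$ selects the wrong order and loses $2\varepsilon/\sqrt m$.

Weighting by depth removes the linear part of the bias and leaves only the degenerate part $W_\tau$ of the pairwise statistic. Theorem 3 shows that no method can remove an error of that order.

## 5 Conclusions and Discussions

We have determined the document-layer error of pairwise ranking when depths follow an unknown, query-dependent stopping rule and the order of judging is not released. For risk estimation with bounded losses, the ordinary empirical risk attains the optimal asymptotic constant. For learning in the binary setting with depths in $[m,2m]$, the error has order $m^{-1/2}$ in general and $m^{-1}$ when the queries agree on a best function.

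The lower bounds are worst-case, and their stopping rules use the document distribution of the query. They do not cover assessors who react only to labels. The logarithmic gap in Theorem 3, sharp constants for excess risk, and listwise losses remain open.
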